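# THE FLOW MAP OF THE FOKKER-PLANCK EQUATION CAN BE OPTIMAL, OR ALMOST OPTIMAL, BY ACCIDENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [Lavenant and Santambrogio. The flow map of the Fokker-Planck equation does not provide optimal transport. *Applied Mathematics Letters*, 2022] a nonzero commutator is shown to prevent the flow map from being optimal for all starting times. It is left open whether the map can still be optimal for the initial time. We prove that it can for every anisotropic linear gradient drift. In the plane, each covariance matrix that does not commute with the drift has exactly one positive multiple whose Gaussian has an optimal flow map. For the isotropic drift we obtain an approximate version: there are smooth log-concave data whose commutator has size $\varepsilon^3$, while the flow map is within $\exp(-\varepsilon^{-\alpha})$ of the optimal one in $L^2$. The defect of optimality therefore controls the commutator at best logarithmically. We do not settle whether this error can be zero for the isotropic drift.

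Fix a symmetric positive definite matrix $A$ and a smooth positive probability density $\mu_0$ on $\mathbb R^d$. The solution of
$$\frac{\partial\mu}{\partial t}-\nabla\cdot(Ax\,\mu)-\Delta\mu=0\tag{1}$$
converges to the Gaussian $\gamma=\mathcal N(0,A^{-1})$, and it is carried by the flow
$$\frac{\partial S_t}{\partial t}=v(t,S_t),\qquad S_0=\mathrm{Id},\qquad v(t,x)=-Ax-\nabla\log\mu_t(x).\tag{2}$$
We write $S_\infty$ for the limit of $S_t$ and set $S_{s,t}=S_t\circ S_s^{-1}$. Thus $S_{t,\infty}$ is the flow map associated with the datum $\mu_t$.

Let $\nabla u$ be the optimal transport map from $\mu_0$ to $\gamma$ for the quadratic cost. If $S_{t,\infty}$ is optimal for every $t\ge0$, then $DS_\infty(DS_t)^{-1}$ is symmetric for every $t$. Differentiating at $t=0$ gives
$$Dv(0,x)\ \text{ commutes with }\ D^2u(x)\ \text{ for all }x.\tag{3}$$
For $A=\mathrm{Id}$, Lavenant and Santambrogio [5] exhibit data violating (3). This disproves the conjecture of Khrulkov and Oseledets [3] that $S_\infty$ is always optimal. However, the counterexample is one of the measures $\mu_t$, and not necessarily $\mu_0$. They also point out that $DS_\infty$ might be symmetric although no $DS_t$ with $0<t<\infty$ is. This leads to the following question.

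**Question 1.** *Can $S_\infty$ be optimal by accident, that is, while (3) fails and while neither $S_t$ nor $S_{t,\infty}$ is optimal for any $t\in(0,\infty)$?*

We answer yes whenever $A$ is not a multiple of the identity. For $A=\mathrm{Id}$ we show that such accidents occur up to an error smaller than every power of the commutator.

**Comparison with previous results.** The map $S_\infty$ was studied by Kim and Milman [4]. It is known to be optimal in dimension one and, when $A=\mathrm{Id}$, for Gaussian, radial and product data [3, 4, 5]. These classes are preserved by (1), so they all satisfy (3).

The closest result to our first one is Tanana's counterexample [9]. It uses Gaussian data whose covariance does not commute with $A$, together with the same differentiation in the starting time. Variations that preserve optimality are studied further in [2]. For flow matching between Gaussians, which is a different dynamics, non-commuting covariances do rule out optimality [8, Remark 16.9]. We will see that this is false for (2). We know of no earlier smooth datum violating (3) for which $S_\infty$ has been proved optimal, either exactly or beyond all orders.

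**Main results.** The first statement classifies the non-commuting Gaussian data in the plane.

**Proposition 2.** *Let $d=2$, and let $\Sigma$ be a symmetric positive definite matrix which does not commute with $A$.*

*(i) There is exactly one $\lambda>0$ such that $S_\infty$ is optimal for $\mu_0=\mathcal N(0,\lambda\Sigma)$. For this $\lambda$, the matrix $\lambda\Sigma-A^{-1}$ has one positive and one negative eigenvalue.*

*(ii) Choose orthonormal coordinates in which $A=\operatorname{diag}(a,b)$ with $a<b$, and assume $a\Sigma_{11}\ge b\Sigma_{22}$. Then, for this $\lambda$, condition (3) fails, and neither $DS_t$ nor $DS_{t,\infty}$ is symmetric for any $t\in(0,\infty)$.*

Taking a product with the equilibrium in the remaining eigendirections answers Question 1 for every $d\ge2$ and every non-scalar $A$. Part (i) also shows where Tanana's conclusion does hold at time zero: for non-commuting planar Gaussians with covariance at most $A^{-1}$, or at least $A^{-1}$, the map $S_\infty$ itself is never optimal.

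The second statement concerns the equation of [5]. In the plane we put
$$z=x_1+ix_2,\qquad Y=\operatorname{Im}z^3,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \operatorname{curl}T=\partial_1T_2-\partial_2T_1,$$
and $B_R$ is the centered disc of radius $R$.

**Proposition 3.** *Let $d=2$ and $A=\mathrm{Id}$. There are $\alpha>0$ and, for all small $\varepsilon>0$, functions $\varphi_\varepsilon\in C_c^\infty(\mathbb R^2)$ tending to $0$ in every $C^k$ norm, with the following properties. Set $u=|x|^2/2+\varphi_\varepsilon$ and $\mu_0=(\nabla u)^{-1}\#\gamma$. Then $\mu_0$ is log-concave, $\nabla u$ is its optimal map to $\gamma$, and*
$$\|S_\infty-\nabla u\|_{L^2(\mu_0)}+\|S_\infty-\nabla u\|_{C^1(B_{\varepsilon^{-\alpha}})}\le\exp(-\varepsilon^{-\alpha}).\tag{4}$$
*On the other hand, uniformly on $B_1$ and in $0\le s<t\le\infty$,*
$$[D^2u,D^2\log\mu_0]=\tfrac8{81}\varepsilon^3\,YJ+o(\varepsilon^3),\qquad \operatorname{curl}S_{s,t}=c(s,t)\,\varepsilon^3Y+o(\varepsilon^3),\tag{5}$$
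*where $c(0,t)<0$ and $c(t,\infty)=\frac4{81}(e^{-7t}-e^{-9t})>0$ for all $t\in(0,\infty)$.*

Test the second identity of (5) against a function $\zeta\in C_c^\infty(B_1)$ with $\int\zeta Y\ne0$. For each fixed $t>0$ and small $\varepsilon$, we find that $S_{t,\infty}$ is at $L^2(\mu_t)$ distance at least $c_t\varepsilon^3$ from every gradient, with $c_t>0$. The accuracy in (4) is thus specific to the starting time $0$. Proposition 3 also limits any lower bound on the defect in terms of the commutator.

**Corollary 4.** *Let $d=2$, $A=\mathrm{Id}$ and $k\ge2$. Suppose that a nondecreasing function $\omega$ satisfies*
$$\big\|[D^2u,D^2\log\mu_0]\big\|_{L^\infty(B_1)}\le\omega\big(\|S_\infty-\nabla u\|_{L^2(\mu_0)}\big)$$
*whenever $u-|x|^2/2$ is smooth, compactly supported and small in $C^k$. Then $\omega(\delta)\ge c|\log\delta|^{-3/\alpha}$ for some $c>0$ and all small $\delta>0$.*

*Proof.* Apply Proposition 3 with $\exp(-\varepsilon^{-\alpha})=\delta$. □

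**Notations and standard facts.** From optimal transport we need only the following result.

**Theorem 5** (Brenier [1])**.** *Between two probability densities with finite second moments, the quadratic optimal transport map is unique almost everywhere. A transport map is optimal if and only if it is the gradient of a convex function.*

When $A=\mathrm{Id}$ and $\mu_0=f\gamma$, we have $\mu_t=(P_tf)\gamma$ and $v=-\nabla\log P_tf$, where
$$P_tf(x)=\int f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,y\big)\,\mathrm d\gamma(y),\qquad \nabla P_t=e^{-t}P_t\nabla.\tag{6}$$
In Proposition 3, $f$ will be bounded above and away from zero, with bounded derivatives. Hence $v$ and its derivatives decay like $e^{-t}$. In Proposition 2, $v$ is linear with exponentially decaying coefficients. In both cases $S_t$ converges locally uniformly, together with its derivatives.

**Exact accidents for anisotropic drifts.** We prove Proposition 2. Take $A=\operatorname{diag}(a,b)$ with $a<b$. After reversing one axis if needed, $\Sigma_{12}<0$. The measure $\mu_t$ is Gaussian with covariance
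$$\Sigma_t=\lambda e^{-tA}\Sigma e^{-tA}+A^{-1}(\mathrm{Id}-e^{-2tA}).$$
We have $S_t(x)=M_tx$, where
$$\dot M=KM,\qquad K=\Sigma_t^{-1}-A,\qquad \dot\Sigma_t=K\Sigma_t+\Sigma_tK.$$
Both $K$ and $\partial_\lambda K$ decay exponentially, locally uniformly in $\lambda$. So $M_t$ and $\partial_\lambda M_t$ converge, and $M_\infty$ is $C^1$ in $\lambda$.

Write the traceless part of $K$ as
$$\hat K=k\begin{pmatrix}\kappa&1\\1&-\kappa\end{pmatrix},\qquad k=-\frac{(\Sigma_t)_{12}}{\det\Sigma_t}>0,$$
and define $p,r>-1$ and $q>0$ by
$$A^{1/2}(\lambda\Sigma-A^{-1})A^{1/2}=\begin{pmatrix}p&-q\\-q&r\end{pmatrix}.$$
Inverting $\Sigma_t$ gives
$$2q\sqrt{ab}\,\kappa=br\,e^{-(b-a)t}-ap\,e^{(b-a)t}+(b-a)(pr-q^2)e^{-(a+b)t}.$$
Consequently $\dot\kappa$ has the sign of $-E$, where
$$E(t)=ap\,e^{2bt}+br\,e^{2at}+(a+b)(pr-q^2).$$

We follow the asymmetry of the flow in both directions of time. In the *forward* case, let $N_t$ be the positive multiple of $M_t$ with determinant one. In the *backward* case, let it be the corresponding multiple of $(M_\infty M_t^{-1})^\top$. Then $\dot N=\pm\hat KN$, and $N=\mathrm{Id}$ at the initial time, which is $0$ in the forward case and $\infty$ in the backward case. Since $k>0$, all entries of $N$ are positive at every other time. Set
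$$\varrho=\frac{N_{12}-N_{21}}{\operatorname{tr}N},\qquad Z=NN^\top,\qquad n=2\kappa Z_{12}-Z_{11}+Z_{22}.$$
We have $[K,Z]_{12}=kn$. Direct differentiation gives $\dot Z_{12}=\pm k\operatorname{tr}Z$ and $\dot Z_{11}-\dot Z_{22}=\pm2k\kappa\operatorname{tr}Z$, as well as
$$\dot\varrho=\pm\frac{k\,n}{(\operatorname{tr}N)^2},\qquad \dot n=2\dot\kappa\,Z_{12}.\tag{7}$$
Both $\varrho$ and $n$ vanish at the initial time. In the backward case this uses $Z_{12}=O(e^{-(a+b)t})$ and $\kappa=O(e^{(b-a)t})$.

*Existence.* Consider the forward case. If $\lambda\Sigma\le A^{-1}$, then $p,r\in(-1,0]$ and
$$E(t)\le E(0)=ap(1+r)+br(1+p)-(a+b)q^2<0.$$
By (7), $\varrho(\infty)>0$. If $\lambda\Sigma\ge A^{-1}$, then $p,r>0$ and $pr\ge q^2$. Hence $E>0$ and $\varrho(\infty)<0$.

These two cases include all small and all large $\lambda$. So $M_\infty$ is symmetric for some $\lambda$, which belongs to neither case. Its trace and determinant are positive, so it is positive definite, and Theorem 5 shows that it is optimal.

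*Uniqueness.* We split the variation in $\lambda$ into a horizontal and a vertical part, as in Otto's description of Wasserstein geometry [7]. Let $F=\sqrt\lambda\,M_t\Sigma^{1/2}$, so that $FF^\top=\Sigma_t$ and $\dot F=KF$. The matrix $FJF^{-1}=\Sigma_tJ/\det F$ is not symmetric. There is therefore a unique decomposition
$$\partial_\lambda F=BF+\nu FJ,\qquad B=B^\top,\quad\nu\in\mathbb R.$$
It satisfies $\partial_\lambda\Sigma_t=B\Sigma_t+\Sigma_tB$ and $\nu(0)=0$. Equality of the mixed derivatives of $F$ yields
$$\dot\nu\,FJF^{-1}=\partial_\lambda K-\dot B+[K,B].$$

Suppose that $\dot\nu=0$ at some $t>0$. Then $[K,B]$ is both symmetric and antisymmetric, so it vanishes. Thus $\mathrm{Id},K,B$ are simultaneously diagonalizable, hence linearly dependent. Applying $X\mapsto X\Sigma_t+\Sigma_tX$, we find that $\Sigma_t,\dot\Sigma_t,\partial_\lambda\Sigma_t$ are linearly dependent. But $\partial_\lambda\Sigma_t$ is not diagonal, whereas
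$$e^{tA}\big(\Sigma_t-\lambda\partial_\lambda\Sigma_t\big)e^{tA}=\operatorname{diag}\Big(\frac{e^{2at}-1}a,\frac{e^{2bt}-1}b\Big),$$
$$e^{tA}\big(\dot\Sigma_t+(a+b)\lambda\partial_\lambda\Sigma_t\big)e^{tA}=\operatorname{diag}\big(2+\lambda(b-a)\Sigma_{11},\ 2-\lambda(b-a)\Sigma_{22}\big).$$
The ratio of the second entry to the first is larger than $1$ on the first line and smaller than $1$ on the second. The three matrices are therefore independent, a contradiction. So $\nu$ is strictly monotone and $\nu(\infty)\ne0$.

At $t=\infty$ we can write $F=A^{-1/2}e^{\theta(\lambda)J}$ with $\theta$ of class $C^1$. Then $\theta'=\nu(\infty)$, so $\theta$ is strictly monotone. The optimal map has matrix $T/\sqrt\lambda$, with $T$ positive definite and independent of $\lambda$. Optimality thus means $\theta(\lambda)\equiv\theta_0$ modulo $2\pi$, for a fixed $\theta_0$. Between two solutions we would find a $\lambda$ with $\theta(\lambda)\equiv\theta_0+\pi$, that is, $M_\infty=-T/\sqrt\lambda$. This is impossible since $\operatorname{tr}M_\infty>0$, and (i) is proved.

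*The other times.* The assumption in (ii) reads $p\ge r$. It implies that $E$ has at most one zero. Indeed, if $pr\ge0$, then $E$ is strictly monotone or a nonzero constant. If $p>0>r$, then $e^{-2bt}E$ is strictly increasing.

By (7) and Rolle's theorem, in either direction of time $n$ has at most one zero in $[0,\infty)$ other than the initial time. For the optimal $\lambda$, the function $\varrho$ vanishes at both $0$ and $\infty$, so this zero exists and lies in $(0,\infty)$. A third zero of $\varrho$ would produce another zero of $n$. Hence neither $M_t$ nor $M_\infty M_t^{-1}$ is symmetric for $0<t<\infty$.

Finally, $n(0)\ne0$ in the backward case, where $Z_0$ is a multiple of $M_\infty^2$. So $K_0$ does not commute with $M_\infty$, and (3) fails. □

**A polynomial model for the isotropic drift.** From now on $A=\mathrm{Id}$ and $d=2$. We solve $\operatorname{curl}S_\infty=0$ order by order, bound the coefficients by majorants, and truncate at an order depending on $\varepsilon$. This route to very small remainders is classical in averaging theory; see for instance [6].

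Fix a large integer $m$. The letter $C$ denotes absolute constants, which may change from line to line. We complexify the plane by treating $z$ and $\bar z$ as independent variables. Let $\Omega_R\subset\mathbb C^2$ be the ball of radius $R$ for the norm
$$|x|_*=\big(|z|^{3/2}+|\bar z|^{3/2}\big)^{2/3}.$$
The exponent $3/2$ is chosen for Lemma 7. At real points, $|x|_*=2^{2/3}|x|$. We write $\|\cdot\|$ for the supremum norm on $\Omega_m$.

For a polynomial $h$ of degree at most $m$, the maximum principle on complex lines gives
$$|h(x)|\le\|h\|\max(1,|x|_*/m)^m.\tag{8}$$
In particular $|h|\le e^r\|h\|$ on $\Omega_{m+r}$. By Cauchy's estimates, differentiation has norm at most $C$ on these polynomials, and so do the operators $e^{\pm\Delta/2}$.

The operator $e^{\Delta/2}$ conjugates $P_t$ to the dilation $G\mapsto G(e^{-t}\cdot)$, and $(e^{\Delta/2}h)(0)=\int h\,\mathrm d\gamma$. Let $\Pi_l$ be the projection on the eigenspace where $P_t=e^{-lt}$. Cauchy's estimates and the Schwarz lemma give
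$$\|\Pi_lh\|\le C\|h\|,\qquad\text{and}\qquad\|P_th\|\le Ce^{-t}\|h\|\ \text{ if }\int h\,\mathrm d\gamma=0.$$

Now let $h$ have mean zero and $\|h\|<\delta_0$, where $\delta_0$ is a small absolute constant. Put $g_t=\log(1+P_th)$ and $\tilde v=-\nabla g_t$. On $\Omega_{m+3}$ this field is holomorphic and bounded by $Ce^{-t}\|h\|$. Its flow $\tilde S_{s,t}$ is defined on $\Omega_{m+2}$ up to $t=\infty$. It is holomorphic in $(h,x)$ and stays within $C\|h\|$ of the identity. Hence
$$\Phi_{s,t}(h)=\operatorname{curl}\tilde S_{s,t}$$
is holomorphic in $h$, with $\|\Phi_{s,t}(h)\|\le1$. Its linear term is the curl of a gradient, so it vanishes. By Cauchy's estimates and polarization,
$$\Phi_{0,\infty}(h)=\sum_{k\ge2}Q_k(h,\dots,h),\qquad\|Q_k\|\le C_0^k,\tag{9}$$
where the $Q_k$ are symmetric multilinear maps and $C_0\ge1$ is absolute.

To compute them, take $h$ and $x$ real and identify $\mathbb R^2$ with $\mathbb C$. The functions $\xi=\partial_z\tilde S_{s,t}$ and $\eta=\partial_z\overline{\tilde S_{s,t}}$ start from $(1,0)$ at time $s$. They satisfy
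$$\dot\xi=-2(g_{z\bar z}\,\xi+\bar w\,\eta),\qquad\dot\eta=-2(w\,\xi+g_{z\bar z}\,\eta),\qquad w_t=(g_t)_{zz}\circ\tilde S_{s,t},$$
with $g_{z\bar z}$ also evaluated along the trajectory. Moreover $\Phi_{s,t}=2\operatorname{Im}\xi$. With the real number $\ell=-2\int_s^tg_{z\bar z}$, iteration gives
$$\Phi_{s,t}(h)=8e^\ell\operatorname{Im}\iint_{s<\tau<\tau'<t}\bar w_{\tau'}w_\tau\,\mathrm d\tau\,\mathrm d\tau'+\text{terms with at least four factors }w,\bar w.\tag{10}$$

Expanding the logarithm and the flow, we see that $Q_k(h_1,\dots,h_k)$ is a finite sum of time integrals of products of derivatives of the $P_\tau h_j$. Each $h_j$ occurs once in each product. By (10), each product carries at least four derivatives in total. So $Q_k(h_1,\dots,h_k)$ is a polynomial, and
$$\deg Q_k(h_1,\dots,h_k)\le\sum_j\deg h_j-4.\tag{11}$$

Our leading perturbation will be $H=(z^3+\bar z^3)/6$, for which $P_tH=e^{-3t}H$ and $H_{zz}=z$. For real $\phi$ put $\mathcal W\phi=\operatorname{Im}(\bar z\phi_{zz})$. The quadratic part of (10) gives $Q_2(H,H)=0$ and
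$$2Q_2(H,\phi)=\frac{8(l-3)}{3l(l+3)}\,\mathcal W\phi\qquad\text{if }\phi=\Pi_l\phi,\ l\ge1.\tag{12}$$

Finally, let $\Gamma(h)=X_{21}-X_{12}$, where $X=D\tilde S_{0,\infty}\,D^2g_0$. This is the model's version of the commutator. It too is holomorphic in $h$ and bounded by $1$, provided $\delta_0$ is small.

**Lemma 6.** *Let $h_1=H$ and*
$$h_2=\tfrac1{120}(z^6+\bar z^6)-\tfrac7{27}\big(|z|^4-8|z|^2+8\big).$$
*If $h=\varepsilon h_1+\varepsilon^2h_2+\cdots$, then the Taylor expansions of $\Phi_{s,t}(h)$ and $\Gamma(h)$ through order three are $c(s,t)\varepsilon^3Y$ and $\frac8{81}\varepsilon^3Y$. The function $c$ has the properties stated in Proposition 3, and $c(0,\infty)=0$.*

*Proof.* The two terms of $h_2$ lie in the eigenspaces $l=6$ and $l=4$. Put $\sigma=e^{-3\tau}$, $\sigma_0=e^{-3s}$ and $\sigma_1=e^{-3t}$. We have
$$g_\tau=\varepsilon\sigma H+\varepsilon^2\big(P_\tau h_2-\tfrac12\sigma^2H^2\big)+\cdots,\qquad\tilde S_{s,\tau}=z-\tfrac\varepsilon3(\sigma_0-\sigma)\bar z^2+\cdots.$$
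With $\beta(\sigma)=\frac{14}{27}\sigma^{1/3}-\frac13\sigma$, this gives
$$w_\tau=\varepsilon\sigma z-\varepsilon^2\Big[\sigma\big(\tfrac13\sigma_0+\beta(\sigma)\big)\bar z^2+\sigma^2Hz\Big]+\cdots.$$
We insert this in (10). The term of order two is zero, and $\sigma^2Hz$ does not contribute at order three because $H$ is real. What remains is $c(s,t)\varepsilon^3Y$, with
$$c(s,t)=\frac89\iint_{\sigma_1<\sigma'<\sigma<\sigma_0}\big(\beta(\sigma)-\beta(\sigma')\big)\,\mathrm d\sigma'\mathrm d\sigma=\frac89\int_{\sigma_1}^{\sigma_0}(\sigma-\sigma_1)(\sigma_0-\sigma)\beta'(\sigma)\,\mathrm d\sigma.$$
For $\sigma_1=0$ this equals $\frac4{81}(\sigma_0^{7/3}-\sigma_0^3)$, as claimed. For $\sigma_0=1$ it equals
$$\frac89(1-\sigma_1)^3\int_0^1y(1-y)\,\beta'\big(y+(1-y)\sigma_1\big)\,\mathrm dy.$$
The last integral vanishes at $\sigma_1=0$, and it is strictly decreasing in $\sigma_1$ because $\beta$ is strictly concave. Thus $c(0,t)<0$ for $0<t<\infty$.

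The matrix $X$ is the derivative at $s=0$ of $D\tilde S_{s,\infty}\circ\tilde S_{0,s}=D\tilde S_{0,\infty}(D\tilde S_{0,s})^{-1}$. Therefore $\Gamma=\partial_s|_{s=0}(\Phi_{s,\infty}\circ\tilde S_{0,s})$. Its expansion follows from $\partial_sc(0,\infty)=\frac8{81}$. □

**Removing the higher orders.** Call a real polynomial *invariant* if it is unchanged under $z\mapsto e^{2\pi i/3}z$ and under $z\mapsto\bar z$. Call it *skew* if it is unchanged under the first map and changes sign under the second. The flow is equivariant under orthogonal maps, so each $Q_k$ sends invariant polynomials to skew ones.

**Lemma 7.** *If $R$ is skew and $\deg R<m$, there is an invariant polynomial $h$ of mean zero such that*
$$2Q_2(H,h)=R,\qquad\deg h\le\deg R+1,\qquad\|h\|\le m^C\|R\|.$$

*Proof.* We first solve $\mathcal W\phi=R$ when $R$ is homogeneous of degree $k$. Write $2iR=\sum_{a+b=k}y_az^a\bar z^b$. The $y_a$ are real, $y_a=-y_b$, and $y_a=0$ unless $3$ divides $a-b$. For a real polynomial $\phi=\sum_jc_jz^j\bar z^{k+1-j}$, the equation reads
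$$(a+1)(a+2)\,c_{a+2}-(b+1)(b+2)\,c_{a-1}=y_a.\tag{13}$$
We use (13) to define $c_{a-1}$ for $a-b\in\{3,6,\dots\}$. We go downward from the largest such $a$, for which we take $c_{a+2}=0$. All the indices $a-1$ obtained are at least $(k+1)/2$. We set the other $c_j$ with $j\ge(k+1)/2$ to zero, and complete by $c_{k+1-j}=c_j$. Then $\phi$ is invariant and (13) holds for $a>b$. Since $\mathcal W\phi$ is skew, it holds for all $a$.

To estimate $\phi$, put $\tilde c_j=(j!\,(k+1-j)!)^{2/3}c_j$ and $\tilde y_a=(a!\,b!)^{2/3}y_a$, with $\tilde c_{k+2}=0$. For $a>b$, equation (13) becomes
$$\big[(a+1)(a+2)b^2\big]^{1/3}\tilde c_{a+2}-\big[(b+1)(b+2)a^2\big]^{1/3}\tilde c_{a-1}=\tilde y_a.$$
The second bracket is at least the first, and at least $1$. Hence $|\tilde c_{a-1}|\le|\tilde c_{a+2}|+|\tilde y_a|$, and $\max_j|\tilde c_j|\le\sum_a|\tilde y_a|$.

These weights match our norm. Indeed,
$$\|z^a\bar z^b\|=m^k\big(a^ab^b/k^k\big)^{2/3},$$
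which is within a factor $k+1$ of $m^k(a!\,b!/k!)^{2/3}$. Moreover, by Cauchy's inequality on tori, every monomial of a polynomial has norm at most that of the polynomial. Summing over the $O(m^2)$ monomials, we obtain for any $R$ as in the statement an invariant $\phi$ with $\mathcal W\phi=R$, $\deg\phi\le\deg R+1$ and $\|\phi\|\le m^C\|R\|$.

The invariant polynomials of degree at most three are spanned by $1$, $|z|^2$ and $H$, and $\mathcal W$ annihilates all of them. By (12), we can take
$$h=\sum_{l\ge4}\frac{3l(l+3)}{8(l-3)}\,\Pi_l\phi.\qquad\square$$

Now let $m=3N$. Starting from $h_1$ and $h_2$, we use Lemma 7 to define $h_3,\dots,h_N$ successively by
$$2Q_2(H,h_n)=-\sum_{k\ge2}\ \sum_{\substack{j_1+\dots+j_k=n+1\\1\le j_1,\dots,j_k<n}}Q_k(h_{j_1},\dots,h_{j_k}).\tag{14}$$
By induction and (11), the right-hand side has degree at most $3n-1$, so $\deg h_n\le3n\le m$. Set $h^\varepsilon=\sum_{n\le N}\varepsilon^nh_n$. By Lemma 6 and (14), the Taylor coefficients of $\Phi_{0,\infty}(h^\varepsilon)$ vanish through order $N+1$.

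**Lemma 8.** *There is $\rho\ge m^{-C}$ such that, for complex $|\varepsilon|\le\rho$,*
$$\|h^\varepsilon\|<\delta_0,\qquad\|h^\varepsilon\|\le m^C|\varepsilon|,\qquad\|\Phi_{0,\infty}(h^\varepsilon)\|\le(|\varepsilon|/\rho)^N.$$

*Proof.* Let $b_n=C_0\|h_n\|$. Choose $\Lambda=m^C$ larger than $b_1$, $b_2$, $1/\delta_0$, and $C_0$ times the factor in Lemma 7. Put $L=18\Lambda^4$, $\rho=L^{-2}$ and $U_n=\sum_{j=2}^nb_j\rho^j$. We claim that $U_n\le L\rho^2$, which is clear for $n=2$.

In (14), the terms with $k=2$ involve only indices at least $2$. If $U_{n-1}\le L\rho^2\le\Lambda\rho$, then (9) gives
$$U_n\le\Lambda\rho^2+\frac\Lambda\rho\Big(U_{n-1}^2+\sum_{k\ge3}(\Lambda\rho+U_{n-1})^k\Big)\le\Lambda\rho^2+\Lambda L^2\rho^3+16\Lambda^4\rho^2\le L\rho^2.$$
This proves the claim. Hence $\|h^\varepsilon\|\le2\Lambda|\varepsilon|<\delta_0$ for $|\varepsilon|\le\rho$. The last bound is the Schwarz lemma applied to $\varepsilon\mapsto\Phi_{0,\infty}(h^\varepsilon)$. □

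**Building the isotropic example.** We can now prove Proposition 3. For small real $\varepsilon>0$, take $N=\lceil\varepsilon^{-2\alpha}\rceil$, $m=3N$ and $h=h^\varepsilon$. We fix $\alpha>0$ so small that the finitely many powers $m^C$ in the argument are at most $\varepsilon^{-1/8}$. Then $\varepsilon/\rho\le\varepsilon^{7/8}$, and Lemma 8 gives
$$\|\Phi_{0,\infty}(h)\|\le e^{-m}.$$
By Cauchy's estimates in $\varepsilon$, the expansions of Lemma 6 hold with remainder $O((\varepsilon/\rho)^4)=O(\varepsilon^{7/2})$, uniformly in $s,t$. We call a quantity *negligible* if it is $O(m^Ce^{-m})$.

Write $\tilde S=\tilde S_{0,\infty}$ and define on $\Omega_m$
$$\psi(x)=\int_0^1\big(\tilde S(\tau x)-\tau x\big)\cdot x\,\mathrm d\tau.$$
Then
$$x+\nabla\psi(x)-\tilde S(x)=-Jx\int_0^1\tau\,(\operatorname{curl}\tilde S)(\tau x)\,\mathrm d\tau.$$
This difference is negligible on $\Omega_m$. By Cauchy's estimates, so are its derivatives on the real disc $B_{m/2}\subset\Omega_{m-1}$.

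Fix $\chi\in C_c^\infty(B_{1/2})$ equal to $1$ on $B_{1/3}$, and put
$$\varphi_\varepsilon(x)=\chi(x/m)\,\psi(x).$$
Since $\|\psi\|\le m^C\varepsilon$, every $C^k$ norm of $\varphi_\varepsilon$ and of $x\cdot\nabla\varphi_\varepsilon$ is $O_k(\varepsilon^{7/8})$. Thus $u$ is uniformly convex, and $\nabla u$ is optimal by Theorem 5. The relative density
$$f=\frac{\mu_0}\gamma=\det(\mathrm{Id}+D^2\varphi_\varepsilon)\exp\big(-x\cdot\nabla\varphi_\varepsilon-\tfrac12|\nabla\varphi_\varepsilon|^2\big)$$
tends to $1$ in every $C^k$ norm. In particular, for small $\varepsilon$, the measure $\mu_0$ is log-concave, $\mu_0\le2\gamma$, and $|S_{s,t}-\mathrm{Id}|\le1$ by (6).

It remains to compare the true flow with the model. Near the model trajectories, $(1+P_th)\gamma$ solves the continuity equation with velocity $\tilde v$. Liouville's formula gives, as $t\to\infty$,
$$(1+h)\gamma=\gamma(\tilde S)\det D\tilde S\qquad\text{on }B_{m/2}.$$
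We also have $f\gamma=\gamma(\nabla u)\det D^2u$. Dividing both identities by $\gamma$, we see that $f-1-h$ is negligible in $C^2(B_{m/3})$.

On the whole plane, $f-1-h$ and its first two derivatives are $O(e^{2|x|})$, by (8). For $x\in B_{m/4}$, the argument of the integrand in (6) leaves $B_{m/3}$ only if $|y|\ge m/12$. That region contributes at most $e^{Cm-m^2/C}$. Using the second identity in (6), we conclude that $e^t(v-\tilde v)$ is negligible in $C^1(B_{m/4})$, uniformly in $t$.

Both fields are $O(e^{-t})$ in $C^2(B_{m/4})$, and trajectories starting in $B_{m/5}$ remain in $B_{m/4}$. Grönwall's lemma shows that $S_{s,t}-\tilde S_{s,t}$ is negligible in $C^1(B_{m/5})$, uniformly in $s,t$.

In particular, $S_\infty-\nabla u$ is negligible in $C^1(B_{m/5})$. Outside this disc it is bounded by $2$, and the exterior has $\mu_0$-mass at most $2e^{-m^2/50}$. Since $m\ge3\varepsilon^{-2\alpha}$, this proves (4). On $B_1$, the left-hand sides of (5) differ negligibly from $\Gamma(h)J$ and $\Phi_{s,t}(h)$. So (5) follows from Lemma 6. □

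**Concluding remarks.** Condition (3) detects the failure of optimality over an interval of starting times. For anisotropic drifts, Proposition 2 shows that it is not necessary at a single time. For the isotropic drift, Corollary 4 excludes any single-time version with a power modulus. We have not proved that the error in (4) can be made zero. Our construction controls the equation $\operatorname{curl}S_\infty=0$ only on a disc of radius comparable to $m$, and an exact answer to Question 1 for $A=\mathrm{Id}$ would require solving it on the whole plane.
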